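# A short decidability proof for Burghardt's class of $n$-ary Horn predicates

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Program analysers and theorem provers need finite descriptions of infinite sets of ground terms, for instance as types of PROLOG predicates [7] or as invariants of imperative programs [5]. To compute with such descriptions, one must be able to intersect two of them and to test one for emptiness.

Regular tree automata permit both operations. So do automata that compare sibling subterms [1], and semi-linear term declarations [11].

Relations between terms can be described by regular substitution sets [4]. In [6], closure properties of several classes of relations are obtained by transforming logic programs.

In [3], Burghardt considers Horn clauses with at most one body atom, whose argument arises from the head by cutting segments out of its paths. A variable may be repeated in a head, but only at positions related by a fixed congruence. His main result is that satisfiability is decidable and that, under a further condition on pairs of clauses, the predicates are closed under conjunction. His argument encodes terms as path sets with congruences and describes instantiation and unification in that encoding (Sätze 7–11). It then uses the commutation of deletion with unification (Satz 12) to bound the goals (Lemma 5). Sätze 7–12 are stated without proof, and the correctness of the algorithms is deferred to a report. We know of no complete published proof.

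Below we prove the result from one invariant: *every non-variable subterm of a goal also occurs near the root, at a congruent position.* Unification and deletion each preserve this property on their own, so neither the encoding nor the commutation theorem is needed.

As in the argument of [3], the query must obey the same restriction on variables as the heads, and the relation between head and body must persist under instantiation. The latter is one of the requirements of [3], where it is said to hold automatically for deletions. It does not, and dropping either assumption makes satisfiability undecidable (Example 13).

The proof occupies Sections 2–4, and Section 5 derives its hypotheses from those of [3]. Sections 6 and 7 contain by-products. Paths, deletions, the congruence and both algorithms are taken from [3]. That unification creates no essentially new subterms is classical [8], and proving such facts by replacing a subterm is a familiar device, cf. [10]. The shortest-derivation argument for the loop check is standard, cf. [2].

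## 2 Overview

Terms are built from variables and finitely many constructors, at least one of them a constant. Predicates are unary; several arguments are packed into one by a constructor such as the infix "$:$". The most general common instance of $s$ and $t$ is written $lci(s,t)$. Once the variables are renamed apart, it is $\beta s$ for $\beta=mgu(s,t)$.

A *path* is a word over the letters $f.i$, where $f$ is a constructor and $i$ one of its argument places. The *nodes* of $t$ are the empty path and, if $t=f(t_1,\dots,t_n)$, the paths $f.i.p$ with $p$ a node of $t_i$. The subterm at $p$ is $t/p$. We identify $t$ with the partial function that maps each node to the constructor or variable found there. Two paths are *parallel* if they are nodes of one term and neither is a prefix of the other.

A *deletion* $q\leftarrow q.q'$ replaces the subterm at $q$ by the one at $q.q'$. We describe it by the map that tells where each path came from: it sends $q.w$ to $q.q'.w$ and fixes all paths not beginning with $q$. A sequence of deletions is described by the composition $\sigma$ of these maps. Its result on $t$ is $t\circ\sigma$, provided this is a term. The paths in the image of $\sigma$ are said to *survive*.

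A *congruence* is an equivalence $\equiv$ on paths such that $p\equiv r$ implies $p.w\equiv r.w$. A term *respects* $\equiv$ if any two occurrences of the same variable are congruent. A map $\sigma$ as above is *compatible* if every path congruent to a survivor survives. We write $t'\preceq t$ if $t'=t\circ\sigma$ for some compatible $\sigma$. Fix a congruence that is closed under deletions in the following sense:

$$\sigma(p)\equiv\sigma(r)\ \Rightarrow\ p\equiv r\qquad\text{for compatible }\sigma\text{ and parallel }p,r.\tag{1}$$

**Definition 2.** A finite program of facts $P(t)$ and rules $P(t)\leftarrow P'(t')$ is *admissible* if

1. every head term $t$ respects $\equiv$, and
2. in every rule, $\beta t'\preceq\beta t$ for all substitutions $\beta$ such that $\beta t$ respects $\equiv$.

It is *synchronous* if

3. for any two rules $P(t)\leftarrow P'(t')$ and $Q(s)\leftarrow Q'(s')$, $\beta t=\gamma s$ implies $\beta t'=\gamma s'$.

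**Algorithm 3** (Satisfiability). The call $inh(P(g),Occ)$ returns *true* iff there is a clause with head $P(t)$, renamed apart from $g$, such that

1. $\beta=mgu(g,t)$ exists,
2. $Occ$ contains no renaming of $P(\beta t)$, and
3. the clause is a fact, or its body is $P'(t')$ and $inh(P'(\beta t'),\,Occ\cup\{P(\beta t)\})$ returns *true*.

**Algorithm 4** (Conjunction). Introduce a new predicate $PQ$ for each pair of given predicates $P,Q$. For any two given clauses with heads $P(t)$ and $Q(s)$, renamed apart, such that $\beta=mgu(t,s)$ exists, add a clause with head $PQ(\beta t)$. Its body is

- empty, if both clauses are facts;
- $\beta B$, if just one of them is a rule and has the body $B$;
- $P'Q'(\beta t')$, if they have the bodies $P'(t')$ and $Q'(s')$.

**Theorem 5.** *Let $\equiv$ satisfy (1), and let the program be admissible.*

*(a) If $g$ respects $\equiv$, for example if $g$ is a variable, then $inh(P(g),\emptyset)$ terminates. It returns true iff $P$ holds for some ground instance of $g$.*

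*(b) If the program is synchronous, Algorithm 4 extends it to an admissible synchronous program in which $PQ(u)\Leftrightarrow P(u)\wedge Q(u)$ for all ground terms $u$.*

The invariant behind the theorem is the following.

**Definition 6.** Nodes $p,r$ of $t$ are *twins* if $p\equiv r$ and $t/p=t/r$. This is an equivalence relation. Given a number $d$, call $t$ *shallow* if it respects $\equiv$ and each of its constructor nodes has a twin of length at most $d$.

In Sections 3 and 4 we show that, up to renaming, there are finitely many shallow terms (Lemma 8), and that shallowness is preserved by $lci$ (Lemma 9) and by compatible deletions (Lemma 12).

*Proof of Theorem 5.* (a) Choose $d$ so that $g$ and the heads have no node longer than $d$. These terms are then shallow, each node being its own twin. If the argument of a call is shallow, then so is $\beta t$ by Lemma 9, and so is $\beta t'$ by 2.2 and Lemma 12. Thus every level of the recursion adds to $Occ$ an atom with a shallow argument, and that atom is new up to renaming. By Lemma 8 the algorithm terminates.

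The answer *true* is correct by induction on the recursion: if a ground atom $P'(\gamma\beta t')$ holds, then so does $P(\gamma\beta t)$, which is an instance of $P(g)$.

For the converse, let $\ell(A)$ be the least length of a derivation of a ground instance of the atom $A$. We show by induction on $\ell(P(g))$ that a call returns *true* whenever $\ell(P(g))$ is finite and smaller than $\ell(A)$ for all $A\in Occ$. Take the clause applied last in a shortest derivation. Then $\beta$ exists and $\ell(P(\beta t))=\ell(P(g))$, so test 3.2 is passed. If the clause is a rule, then $\ell(P'(\beta t'))$ is smaller still, and the induction hypothesis applies.

(b) The new heads respect $\equiv$ by Lemma 9. Apart from predicate names, every new rule is an instance of an old one, so 2.2 and 2.3 are inherited.

Since $\beta$ is most general, the ground instances of new clauses with head $PQ(u)$ correspond to the pairs of ground instances of old clauses with heads $P(u)$ and $Q(u)$. If both members of such a pair are rules, their bodies have the same argument by 2.3. Both directions of the equivalence now follow by induction on the length of derivations. ∎

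**Example 7.** Let $\equiv$ be generated by $(:.1)\equiv(:.2)$. It satisfies (1), because a compatible $\sigma$ with survivors in both arguments fixes the root and acts alike on the two. The clauses

$$L(hx:hy)\leftarrow L(x:y),\qquad L(0:hy),\qquad E(x:x)$$

define $<$ and $=$ on the numerals $h^n0$. Algorithm 4 gives the single clause $LE(hx:hx)\leftarrow L(x:x)$ for $LE$. On the query $LE(z)$, Algorithm 3 meets the head instances $LE(hx:hx)$, $L(hx:hx)$ and again $L(hx:hx)$. It therefore returns *false*.

## 3 Terms and their twin nodes

**Lemma 8.** *Let $m$ be the largest arity and $N=1+m+\dots+m^d$. No node of a shallow term is longer than $N$. Hence there are only finitely many shallow terms up to renaming.*

*Proof.* A term has at most $N$ nodes of length at most $d$. A shallow term therefore has at most $N$ different non-variable subterms. The proper prefixes of any node carry pairwise different non-variable subterms. ∎

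Recall that $v$ is an instance of $s$ iff it agrees with $s$ on the constructor nodes of $s$, and $v/p=v/r$ whenever $p$ and $r$ carry the same variable in $s$. Twins in $s$ remain twins in every instance of $s$.

**Lemma 9.** *Let $u=lci(s,t)$. If $s$ and $t$ respect $\equiv$, so does $u$. If they are shallow, so is $u$.*

*Proof.* Let $B$ be a class of twins in $u$ that contains no constructor node of $s$ or $t$. We claim that $B$ is the set of all occurrences of one variable in $u$.

The nodes in $B$ carry the same subterm, so none lies below another. Replace the subterm at each of them by one new variable $z$, and call the result $v$. No constructor node of $s$ lies at or below a node of $B$, so these nodes are untouched. If $p$ and $r$ carry the same variable in $s$, they are twins in $u$. Hence $p.w\in B\Leftrightarrow r.w\in B$ for all $w$, and so $v/p=v/r$.

Thus $v$ is an instance of $s$, and likewise of $t$. It follows that $v=\gamma u$ for some $\gamma$. For $p\in B$ we get $\gamma(u/p)=z$. So $u/p$ is a variable, and each of its occurrences carries $z$ in $v$, that is, belongs to $B$. This proves the claim.

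The class of a variable node of $u$ contains no constructor node of $s$ or $t$. By the claim, $u$ respects $\equiv$. The claim also shows that every constructor node of $u$ is a twin of a constructor node of $s$ or $t$. If these terms are shallow, that node in turn has a twin of length at most $d$. ∎

Depth itself would not serve as an invariant, since

$$lci\big(f(x,hx,y),\,f(z,z',hz')\big)=f(x,hx,hhx).$$

However, if the two given terms respect $\equiv$, the new constructor node $f.3.h.1$ has the twin $f.2$.

## 4 Deletions in paths

For every deletion sequence, every path $p$ and every letter $a$,

$$\sigma(p).a\ \text{ is a prefix of }\ \sigma(p.a).\tag{10}$$

This is clear for a single deletion, and it is preserved by composition. By (10), $\sigma$ preserves proper prefixes and never shortens a path. Also, if two paths continue a common prefix $c$ by different letters, their images continue $\sigma(c)$ by the same two letters. Hence $\sigma$ is injective, and $\sigma(p.a)$ is the unique shortest survivor beginning with $\sigma(p).a$.

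**Lemma 11.** *Let $\sigma$ be compatible and $\sigma(p)\equiv\sigma(r)$. For every $w$ there is a $w'$ with $\sigma(p.w)=\sigma(p).w'$ and $\sigma(r.w)=\sigma(r).w'$. In particular, if $u'=u\circ\sigma$ and $\sigma(p),\sigma(r)$ are twins in $u$, then $u'/p=u'/r$.*

*Proof.* Use induction on $w$; the empty path is trivial. Suppose $w'$ serves for $w$. Then $\sigma(p.w.a)$ and $\sigma(r.w.a)$ are the shortest survivors beginning with $\sigma(p).w'.a$ and $\sigma(r).w'.a$, respectively. These two paths are congruent, so the same continuations of them survive. ∎

**Lemma 12.** *Let $u'=u\circ\sigma$ with $\sigma$ compatible, and let $p$ be a node of $u'$. Every twin of $\sigma(p)$ in $u$ has the form $\sigma(r)$, where $r$ is a twin of $p$ in $u'$. If $u$ is shallow, so is $u'$.*

*Proof.* A twin of $\sigma(p)$ survives by compatibility, so it is some $\sigma(r)$. By Lemma 11, $u'/p=u'/r$. Hence $p$ and $r$ are equal or parallel, and $p\equiv r$ by (1).

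Now let $u$ be shallow. If $p$ and $r$ carry the same variable in $u'$, then $\sigma(p)$ and $\sigma(r)$ are twins in $u$, so $p\equiv r$. If $p$ is a constructor node, then $\sigma(p)$ has a twin $\sigma(r)$ of length at most $d$. The twin $r$ of $p$ is no longer than $\sigma(r)$. ∎

This completes the proof of Theorem 5.

## 5 The original hypotheses

We check that the hypotheses of [3] imply ours. Constants, which [3] appends to paths, are node labels here. Say that a term *fully respects* $\equiv$ if any two nodes with equal subterms are congruent. In [3] this is written $(\equiv_t)\subset(\equiv)$.

**The congruence.** Definition 13 of [3] makes two demands. First, $\equiv$ is *maximal*: $p\equiv r$ holds whenever $p.f.i\equiv r.f.i$ for all argument places $i$ of some non-constant $f$. Second, compatible deletions preserve full respect.

To derive (1), let $\sigma$ be compatible, let $p,r$ be parallel, and let $\sigma(p)\equiv\sigma(r)$. Take the most general term with one variable $x$ at both $p$ and $r$. Undo the deletions in it, filling the new argument places with new variables. The resulting term $t$ has no constants, and its only repeated variable is $x$, at $\sigma(p)$ and $\sigma(r)$. Distinct nodes with equal subterms can only arise from these two by climbing through the same unary constructors. By maximality, $t$ fully respects $\equiv$. So does $t\circ\sigma$, which gives $p\equiv r$.

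**Heads and rules.** Conditions 2.1 and 2.2 are the condition on heads and the requirements 2.2 and 2.5′ of [3], with respect in place of full respect. For a maximal congruence the difference concerns only repeated constants. These have to be disregarded if the property is to survive unification, as $lci(f(0,y),f(x,0))$ shows.

The change excludes no program. Suppose $t$ fully respects $\equiv$ and $\beta t$ respects it. Replace the constants introduced by $\beta$ by new variables, one for each class of twins. The resulting instance of $t$ fully respects $\equiv$, so [3, 2.5′] applies to it. Putting the constants back gives $\beta t'\preceq\beta t$.

There is a simple sufficient test for 2.2, which covers Example 7 and the example in [3]. Let $t'=t\circ\sigma$ with $\sigma$ compatible, and suppose that nothing is cut below a variable: $\sigma(p.w)=\sigma(p).w$ for all variable nodes $p$ of $t'$ and all $w$. Then $\beta t'=(\beta t)\circ\sigma$ for every $\beta$. Indeed, the two sides agree on the constructor nodes of $t'$ and at or below its variables, and by (10) both are undefined elsewhere.

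**Pairs of clauses.** For conjunction, [3] imposes the same conditions on the pairs $\langle t,s\rangle$ and $\langle t',s'\rangle$ formed from two clauses. The case $\langle t,t\rangle$ makes the two components of a pair congruent.

These conditions imply 2.3. If both rules are the same, 2.3 holds because every variable of $t'$ occurs in $t$. Otherwise take the rules with disjoint variables. It suffices to treat $\beta=\gamma=mgu(t,s)$; put $u=\beta t$. By Lemma 9, $\langle u,u\rangle=lci(\langle t,s\rangle,\langle x,x\rangle)$ respects $\equiv$, so $\langle\beta t',\beta s'\rangle\preceq\langle u,u\rangle$. In $\langle u,u\rangle$, every node except the root has a twin other than itself. By Lemma 12 the same holds in $\langle\beta t',\beta s'\rangle$. Thus each of $\beta t'$ and $\beta s'$ is a subterm of the other, and they are equal.

The conditions on pairs, read with the clauses renamed apart, also pass to the output of Algorithm 4. A pair of new rules is an instance of a pair of old ones, and a pair of new heads is the $lci$ of two pairs of old ones.

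**Example 13.** Let $(U_k,V_k)$ be finitely many pairs of words over unary constructors other than $h$, and take the clauses

$$P(hU_kx:y)\leftarrow Q_k(hx:y),\qquad Q_k(x:hV_ky)\leftarrow P(x:hy),\qquad Q_k(hhx:hV_khy).$$

Then $P(x:x)$ is satisfiable iff $U_{k_1}\cdots U_{k_n}=V_{k_1}\cdots V_{k_n}$ for some non-empty sequence of indices. This is Post's correspondence problem, which is undecidable [9].

If $\equiv$ is equality, the program is admissible, but the query does not respect $\equiv$. So the condition on $g$ in Theorem 5 cannot be dropped.

If $\equiv$ is as in Example 7, the query respects it. Moreover, $t'\preceq t$ holds in every rule: cut the same word after the leading $h$ in both arguments. So 2.2 cannot be weakened to $t'\preceq t$, and [3, 2.5′] must be kept as a hypothesis.

## 6 Orders that commute with unification

In [3] the algorithms are first discussed for an arbitrary well-founded, finitely branching order in place of $\preceq$. This order must be stable under the substitutions that occur. It must also commute with unification: whatever lies below $lci(t_1,t_2)$ is the $lci$ of terms below $t_1$ and $t_2$.

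The proof of Theorem 5(a) covers this setting as well. It uses the shallow terms only as a set that contains the heads and the query, is finite up to renaming, and is closed under $lci$ and downwards. For such an order one takes, as in [3], the set of all $lci$s of terms below a head or the query. This set is finite by König's lemma, closed under $lci$ by construction, and closed downwards by commutation. The equivalence in Theorem 5(b) needs only 2.3.

For deletions, commutation [3, Satz 12] was not needed above. It can, however, be recovered from Lemma 11, whose proof does not use (1).

**Proposition 14.** *Let $t=lci(t_1,\dots,t_n)$, and let $t'=t\circ\sigma$ be a term, where $\sigma$ is compatible with a congruence that every $t_i$ respects. Obtain $t_i'$ from $t'$ by cutting at the topmost nodes $p$ for which $\sigma(p)$ lies at or below a variable of $t_i$, and putting that variable at $p$. Then $t'=lci(t_1',\dots,t_n')$.*

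Thus $t_i'$ is the result of the deletions on $t_i$ when, as in [3, Abbildung 1], a deletion that runs into a variable leaves it in place.

*Proof.* Let $c$ be a variable node of $t_i$ at or below which some node of $t$ survives. By (10), the longest common prefix of two survivors survives. So there is a unique topmost such node, say $\sigma(p_c)=c.w$. The paths $p_c$ are exactly the variable nodes of $t_i'$. If $e$ carries the same variable as $c$, the two are twins in $t$, and compatibility gives $\sigma(p_e)=e.w$. By Lemma 11, $t'/p_c=t'/p_e$. Hence $t'$ is an instance of every $t_i'$, and so of $v=lci(t_1',\dots,t_n')$.

For each variable node $p$ of $v$, replace the subterm of $t$ at $\sigma(p)$ by $v/p$. Call the result $\hat t$. For every $i$, each such $p$ lies at or below some $p_c$, so the constructor nodes of $t_i$ are untouched. For $c,e$ as above we have $v/p_c=v/p_e$, so by Lemma 11 the same replacements are made in $t/c$ and $t/e$. Thus $\hat t$ is an instance of every $t_i$, and $\hat t=\gamma t$ for some $\gamma$. For each variable node $p$ of $v$, it follows that $t/\sigma(p)=t'/p$ is a variable which $\gamma$ maps to $v/p$. Hence $v=\gamma t'$. ∎

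## 7 Outlook

It is asked in [3] when the restriction to one body atom can be lifted. For satisfiability under compatible deletions, the variable condition already imposed there is enough.

**Theorem 15.** *Theorem 5(a) remains true for rules $P(t)\leftarrow P_1(t_1)\wedge\dots\wedge P_n(t_n)$ in which the $t_j$ have pairwise disjoint variables and each $t_j$ satisfies 2.2. Step 3.3 then requires the calls for all body atoms to return true.*

*Proof.* Let $\beta t$ respect $\equiv$, and let $z$ occur in $\beta t_j$. One occurrence of $z$ in $\beta t$ survives the deletions leading to $\beta t_j$, so all of them do. Thus $z$ occurs equally often in $\beta t_j$ and in $\beta t$. Since $t_j\preceq t$, no variable occurs more often in $t_j$ than in $t$. Therefore every variable $x$ of $t$ for which $\beta x$ contains $z$ occurs in $t_j$, and hence in no other body term. All body variables occur in $t$, so the terms $\beta t_1,\dots,\beta t_n$ have pairwise disjoint variables.

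The body atoms can therefore be satisfied independently. The proof of Theorem 5(a) now applies, with the height of a derivation tree in place of the length of a derivation. ∎

We leave open under which conditions such programs are closed under conjunction.

## 8 References

[1] Equality and disequality constraints on direct subterms in tree automata, B. Bogaert, S. Tison, in: Proc. STACS, p. 161–171, 1992

[2] An analysis of loop checking mechanisms for logic programs, R.N. Bol, K.R. Apt, J.W. Klop, Theoretical Computer Science 86, p. 35–79, 1991

[3] Eine entscheidbare Klasse $n$-stelliger Horn-Prädikate, J. Burghardt, in: Logik in der Informatik, 1995; arXiv:1404.1947

[4] Regular substitution sets: a means of controlling E-unification, J. Burghardt, arXiv:1404.1201

[5] Flow analysis and optimization of LISP-like structures, N.D. Jones, S.S. Muchnick, in: Proc. 6th POPL, p. 244–256, 1979

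[6] Tree tuple languages from the logic programming point of view, S. Limet, G. Salzer, Journal of Automated Reasoning 37, p. 323–349, 2006

[7] Towards a theory of types in Prolog, P. Mishra, in: Proc. International Symposium on Logic Programming, p. 289–298, 1984

[8] Linear unification, M.S. Paterson, M.N. Wegman, Journal of Computer and System Sciences 16, p. 158–167, 1978

[9] A variant of a recursively unsolvable problem, E.L. Post, Bulletin of the AMS 52, p. 264–268, 1946

[10] Protocol insecurity with a finite number of sessions and composed keys is NP-complete, M. Rusinowitch, M. Turuani, Theoretical Computer Science 299, p. 451–475, 2003

[11] Sorted unification using set constraints, T.E. Uribe, in: Proc. CADE-11, LNCS 607, p. 163–177, 1992
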